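\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\blkdiag}{blkdiag}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Convergence Proof for Bearing-constrained Formation Tracking of Nonholonomic Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This letter gives a short, self-contained proof that the two communication-free control laws of Tran and Kim bring nonholonomic followers to a moving target formation. The hypotheses are the original ones: an undirected graph, an infinitesimally bearing rigid target, at least two leaders with a common constant velocity and, for the bearing-only law, the absence of collisions. The positive gains and the size of the initial errors are unrestricted. The key observation is that a follower's auxiliary state plus a multiple of its heading is an antiderivative of its formation error signal. Together with convexity, this replaces the invariance principle, Barbalat's lemma, the bearing Laplacian estimates and the case analysis of the original proof.
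\end{abstract}

\section{Introduction}
In bearing-constrained formation control, the shape that a group of agents should take is described by the directions between neighbors. Bearing rigidity theory tells when these directions fix the shape up to translation and scale \cite{ZZ}. Gradient laws that need only bearing measurements were developed in \cite{Tron}, and their nonsmooth behavior at collisions was studied in \cite{KT}.

Formation tracking asks in addition that the group follow moving leaders. Bearing-only laws for constant-velocity leaders were given in \cite{ZLD,Trinh}, and recently in \cite{Song} for Euler--Lagrange agents that also measure bearing rates. The nonholonomic followers in \cite{ZLD} must be told the leaders' velocity. Tran and Kim \cite{TK} removed this requirement, without any communication, by giving each follower an auxiliary state $\xi_i$. Their main theorem \cite[Thm.~1]{TK} states that, if no collision occurs, the tracking error under their bearing-only law converges to zero globally. A companion result \cite[Thm.~2]{TK} covers displacement measurements.

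The difficulty is that the Lyapunov function dissipates only the component of the error signal $r_i$ along the heading $h_i$. The proof in \cite{TK} obtains boundedness from a bearing Laplacian estimate of \cite{ZLD} and applies LaSalle's principle. It then shows that the headings stop turning, by Barbalat's lemma for moving followers and by a geometric argument for followers at rest. The invariance principle needs a regular vector field on the limit set, and the Barbalat step uses bounded bearing rates. Neither is automatic if two neighbors may approach each other as $t\to\infty$. The recent analysis in \cite{Cheah} of the same controller structure, for one unicycle tracking a Fermat--Weber point, also proceeds through LaSalle's principle and Barbalat's lemma.

This letter proves both theorems of \cite{TK}, under their original hypotheses, without examining the limiting behavior of the headings. The first ingredient is the identity
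\[
\frac{d}{dt}\Big(\xi_i+\frac{h_i}{k_2}\Big)=r_i ,
\]
where $k_2$ is the steering gain. It shows that the whole vector $r_i$ has a bounded time integral, which rules out a persistent position error. The second ingredient is the convexity of the bearing potential, which takes the place of the inequalities imported from \cite{ZLD}. No bearing is ever differentiated, so no uniform lower bound on the distances is needed.

The control laws, the Lyapunov function and its dissipation formula are due to \cite{TK}. The bearing potential goes back to \cite{Tron} and is also used in \cite{ZLD,KT}. Following a solution on time windows that recede to infinity is the classical idea behind the invariance principle \cite{Khalil}, and pairing a position with an antiderivative of the force is the virial argument of mechanics. The contribution here is the identity above, which is not used in \cite{TK,Cheah}, and the short proof that results.

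Section~\ref{sec:pre} fixes the setting. Sections~\ref{sec:only} and~\ref{sec:based} treat the bearing-only and the displacement law, respectively, and Section~\ref{sec:con} contains closing comments.

\section{Preliminaries and Problem Formulation}\label{sec:pre}
\subsubsection*{Notation}
The norm $\norm{\cdot}$ is Euclidean, $I$ is an identity matrix, and $\blkdiag$ forms a block diagonal matrix. The dimension is $d=2$ or $3$. For $d=2$, cross products are taken after embedding the plane in $\R^3$, and angular velocities are normal to the plane.

\subsection{Graph theory}
Let $\mc G=(\mc V,\mc E)$ be an undirected graph on $\mc V=\{1,\dots,n\}$, with neighbor sets $\mc N_i$. The vertices are split into leaders $\mc V_l=\{1,\dots,n_l\}$, where $2\le n_l<n$, and followers $\mc V_f$. Joining all pairs of leaders gives the graph $\bar{\mc G}=(\mc V,\bar{\mc E})$ and does not change the neighbors of any follower. Sums over $\bar{\mc E}$ count each undirected edge once.

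\subsection{Problem formulation}
Agent $i$ has a position $p_i\in\R^d$ and a unit heading $h_i\in\R^d$. Its inputs are a forward speed $u_i$ and an angular velocity $\omega_i$:
\begin{equation}\label{eq:model}
\dot p_i=u_ih_i,\qquad \dot h_i=\omega_i\times h_i .
\end{equation}
The target positions are $p_i^*(t)=p_i^*(0)+v_ct$ for a constant $v_c\in\R^d$, possibly zero. The leaders satisfy $p_i=p_i^*$ at all times. The displacements and bearings are
\[
z_{ij}=p_j-p_i,\qquad g_{ij}=z_{ij}/\norm{z_{ij}} .
\]
Their target values $z_{ij}^*$ and $g_{ij}^*$ are constant, and $z_{ij}^*\neq0$ on $\bar{\mc E}$. We write $P_{ij}=I-g_{ij}^*g_{ij}^{*\top}$, so that $P_{ij}z_{ij}^*=0$. The tracking errors $\delta_i=p_i-p_i^*$ satisfy $z_{ij}=z_{ij}^*+\delta_j-\delta_i$.

\begin{Assumption}\label{ass}
The target is infinitesimally bearing rigid on $\bar{\mc G}$ \cite{ZZ}, that is, only translations and scalings preserve its bearings to first order. Explicitly, if $x_1,\dots,x_n\in\R^d$ satisfy
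\begin{equation}\label{eq:par}
P_{ij}(x_j-x_i)=0\quad\text{for all }(i,j)\in\bar{\mc E},
\end{equation}
then $x_i=c+\lambda p_i^*(0)$ for all $i$, with some $c\in\R^d$, $\lambda\in\R$.
\end{Assumption}

From now on, a vector such as $x$ or $\delta$ stacks the components of the \emph{followers}, and we put $x_i=0$ for the leaders. With this convention,
\begin{equation}\label{eq:rigid}
\text{\eqref{eq:par} implies }x=0,
\end{equation}
because $x_1=x_2=0$ gives $\lambda z_{12}^*=0$, so $\lambda=0$ and $c=0$.

A bearing is undefined when its two agents meet, and \cite{TK} makes the standing assumption that this does not happen. We call a solution \emph{collision-free} if no $z_{ij}$ with $(i,j)\in\mc E$ vanishes initially or tends to zero at a finite time.

\begin{Problem}
Given Assumption~\ref{ass}, show that $\delta(t)\to0$ along every collision-free solution under the bearing-only law of \cite{TK}, and along every solution under their displacement law.
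\end{Problem}

\section{Bearing-only Formation Tracking Control}\label{sec:only}
\subsection{Formation tracking control protocol}
Given gains $k_1,k_2>0$ and any $\xi_i(0)\in\R^d$, the law of \cite{TK} for follower $i$ reads
\begin{equation}\label{eq:law}
\begin{cases}
u_i=h_i^\top(k_1r_i+\xi_i),\\
\dot\xi_i=h_ih_i^\top r_i-(I-h_ih_i^\top)\xi_i,\\
\omega_i=k_2\,h_i\times(r_i+\xi_i).
\end{cases}
\end{equation}
In this section the error signal is the bounded vector
\begin{equation}\label{eq:r}
r_i=\sum_{j\in\mc N_i}(g_{ij}-g_{ij}^*).
\end{equation}

\subsection{Stability analysis}
Let $v$ stack one copy of $v_c$ per follower. Introduce the orthogonal projections $D=\blkdiag(h_ih_i^\top)_{i\in\mc V_f}$ and $D^\perp=I-D$. Since $(h_i\times y)\times h_i=(I-h_ih_i^\top)y$, the closed loop is
\begin{equation}\label{eq:loop}
\begin{cases}
\dot\delta=D(k_1r+\xi)-v,\\
\dot\xi=Dr-D^\perp\xi,\\
\dot h=k_2D^\perp(r+\xi).
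\end{cases}
\end{equation}
Dividing the last line by $k_2$ and adding the second gives the key identity
\begin{equation}\label{eq:key}
\boxed{\ \dot q=r,\qquad q:=\xi+h/k_2 .\ }
\end{equation}
In terms of the tracking error, the bearing potential is
\[
\Phi(x)=\sum_{(i,j)\in\bar{\mc E}}\varphi_{ij}(z_{ij}^*+x_j-x_i),
\]
where $\varphi_{ij}(z)=\norm z-g_{ij}^{*\top}z$.

\begin{Lemma}\label{lem}
Under Assumption~\ref{ass}, $\Phi$ is continuous and convex, $\Phi(0)=0$, and $\Phi(x)>0$ for $x\ne0$. Away from collisions, $r=-\nabla\Phi(\delta)$.
\end{Lemma}
\begin{proof}
Each $\varphi_{ij}$ is continuous, convex and nonnegative, and it vanishes exactly on the nonnegative multiples of $g_{ij}^*$. So $\Phi(0)=0$, while $\Phi(x)=0$ implies \eqref{eq:par} and hence $x=0$ by \eqref{eq:rigid}. The term of the edge $(i,j)$ is symmetric in $i$ and $j$, and its gradient in $x_i$ at $x=\delta$ is $g_{ij}^*-g_{ij}$.
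\end{proof}

In particular, $\mu(\epsilon):=\min_{\norm x=\epsilon}\Phi(x)$ is positive for $\epsilon>0$, and convexity along rays gives
\begin{equation}\label{eq:growth}
\Phi(x)\ge\mu(\epsilon)\norm x/\epsilon\quad\text{whenever }\norm x\ge\epsilon .
\end{equation}

\begin{Theorem}[{\cite[Thm.~1]{TK}}]\label{thm:1}
Let Assumption~\ref{ass} hold. Every collision-free solution of \eqref{eq:model}, \eqref{eq:law}, \eqref{eq:r} exists for all $t\ge0$ and satisfies $p_i(t)-p_i^*(t)\to0$ and $\xi_i(t)\to v_c$ for all $i\in\mc V_f$.
\end{Theorem}
\begin{proof}
\emph{Step 1: bounds.} The Lyapunov function of \cite{TK} is a sum of nonnegative terms:
\[
V=\Phi(\delta)+\tfrac12\norm{\xi-v}^2+\frac1{k_2}\sum_{i\in\mc V_f}\big(\norm{v_c}-v_c^\top h_i\big).
\]
It differs by a constant from $\Phi(\delta)+\frac12\norm\xi^2-v^\top q$. Hence, by \eqref{eq:loop} and \eqref{eq:key},
\begin{align}
\dot V&=-r^\top\big(D(k_1r+\xi)-v\big)+\xi^\top(Dr-D^\perp\xi)-v^\top r\notag\\
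&=-k_1\norm{Dr}^2-\norm{D^\perp\xi}^2 .\label{eq:dV}
\end{align}
So $V\le V(0)$, which bounds $\xi$, $q$ and, by \eqref{eq:growth}, $\delta$. As $r$ is bounded, so is the right side of \eqref{eq:loop}. A solution can therefore end at a finite time only in a collision, which is excluded. Integrating \eqref{eq:dV} shows that $Dr$ and $D^\perp\xi$ are square integrable on $[0,\infty)$. The same is then true of $\dot\xi$ and of
\begin{equation}\label{eq:w}
w:=\dot\delta-(\xi-v)=k_1Dr-D^\perp\xi .
\end{equation}

Let $(a,b)$ be the limit of $(\delta,\xi-v)$ along some sequence $t_m\to\infty$. By boundedness, it suffices to show that every such limit is zero.

\emph{Step 2: $b=0$, because $\delta$ is bounded.} Fix $T>0$. By the Cauchy--Schwarz inequality, the integrals of $\norm{\dot\xi}$ and $\norm w$ over $[t_m,t_m+T]$ tend to zero. Integrating first $\dot\xi$ and then $\dot\delta=\xi-v+w$, we get, uniformly in $s\in[0,T]$,
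\begin{equation}\label{eq:window}
\xi(t_m+s)-v\to b,\qquad \delta(t_m+s)\to a+sb .
\end{equation}
Thus $\norm{a+Tb}\le\sup_t\norm{\delta(t)}$ for every $T$, and so $b=0$.

\emph{Step 3: $a=0$, because $q$ is bounded.} Convexity gives $0=\Phi(0)\ge\Phi(\delta)+\delta^\top r$. By \eqref{eq:key}, this reads
\[
\Phi(\delta)\le-a^\top\dot q+(a-\delta)^\top r .
\]
Integrate over $[t_m,t_m+T]$ and let $m\to\infty$. On these intervals $\delta\to a$ uniformly by \eqref{eq:window}, and $r$ is bounded, so
\[
T\,\Phi(a)\le2\norm a\,\sup_t\norm{q(t)} .
\]
Since $T$ is arbitrary, $\Phi(a)=0$, and $a=0$ by Lemma~\ref{lem}.
\end{proof}

The behavior of the velocities and headings, which the proof did not need, can be read off afterwards.

\begin{Corollary}\label{cor:vel}
In the setting of Theorem~\ref{thm:1}, $\dot p_i\to v_c$ for every follower. If $v_c\ne0$, each $h_i$ tends to $h_c:=v_c/\norm{v_c}$ or to $-h_c$.
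\end{Corollary}
\begin{proof}
From $z_{ij}\to z_{ij}^*\ne0$ we get $r\to0$. The function $y=D^\perp\xi$ is square integrable and has a bounded derivative, so it tends to zero \cite{Tao}. Indeed, $\norm y^3$ has an integrable derivative and hence a limit, which can only be zero. Now \eqref{eq:w} gives $\dot\delta\to0$. Moreover $(I-h_ih_i^\top)v_c\to0$, so for $v_c\neq0$ the continuous function $h_i^\top h_c$ tends to $1$ or to $-1$.
\end{proof}

\begin{Remark}
The proof of \cite[Thm.~1]{TK} closes by asserting $h_i\to h_c$, which is not part of the statement of that theorem. The other sign can occur: $\delta=0$, $\xi=v$, $h_i=-h_c$ is an equilibrium of \eqref{eq:loop}, in which the followers hold the formation while driving in reverse.
\end{Remark}

\subsection{Sufficient condition for collision avoidance}
By \eqref{eq:growth} and \eqref{eq:dV}, every solution satisfies, for each $\epsilon>0$ and as long as it exists, the stability estimate
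\begin{equation}\label{eq:stab}
V(0)\le\mu(\epsilon)\ \Longrightarrow\ \norm{\delta(t)}\le\epsilon .
\end{equation}
This yields a counterpart of \cite[Cor.~1]{TK}.

\begin{Corollary}\label{cor:col}
Let Assumption~\ref{ass} hold, let $0<\kappa<\rho:=\min_{i\ne j}\norm{z_{ij}^*}$, and put $\epsilon=(\rho-\kappa)/\sqrt2$. If $V(0)\le\mu(\epsilon)$, then all agents stay at least $\kappa$ apart, and Theorem~\ref{thm:1} applies.
\end{Corollary}
\begin{proof}
For $i\ne j$, \eqref{eq:stab} gives $\norm{z_{ij}}\ge\rho-\norm{\delta_i}-\norm{\delta_j}\ge\rho-\sqrt2\,\epsilon=\kappa$ on the whole interval of existence. Hence the solution is collision-free.
\end{proof}

\section{Bearing-based Formation Tracking Control}\label{sec:based}
\subsection{Formation tracking control protocol}
When displacements are measured, \cite{TK} uses \eqref{eq:law} with
\begin{equation}\label{eq:r2}
r_i=\sum_{j\in\mc N_i}P_{ij}z_{ij}=\sum_{j\in\mc N_i}P_{ij}(\delta_j-\delta_i).
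\end{equation}
This law is smooth everywhere, so no assumption on collisions is required.

\subsection{Stability analysis}
\begin{Theorem}[{\cite[Thm.~2]{TK}}]
Let Assumption~\ref{ass} hold. Every solution of \eqref{eq:model}, \eqref{eq:law}, \eqref{eq:r2} exists for all $t\ge0$ and satisfies $p_i(t)-p_i^*(t)\to0$ and $\xi_i(t)\to v_c$ for all $i\in\mc V_f$.
\end{Theorem}
\begin{proof}
Equations \eqref{eq:loop} and \eqref{eq:key} do not depend on the choice of $r$. Replace the potential by
\[
\Phi(x)=\frac12\sum_{(i,j)\in\bar{\mc E}}\norm{P_{ij}(x_j-x_i)}^2 .
\]
This function is convex, it is positive definite by \eqref{eq:rigid}, and $r=-\nabla\Phi(\delta)$ everywhere. So the conclusions of Lemma~\ref{lem} hold, and with them \eqref{eq:growth}. The only other property of $r$ used in the proof of Theorem~\ref{thm:1} is its boundedness. That now follows from the bound on $\delta$, which was obtained first. Steps 1--3 therefore apply unchanged.
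\end{proof}

With this $\Phi$, Corollaries~\ref{cor:vel} and~\ref{cor:col} also hold for \eqref{eq:r2}, by the same proofs.

\section{Conclusion}\label{sec:con}
Both tracking theorems of Tran and Kim follow, under their original hypotheses, from one elementary argument. The velocity estimate converges because the position error is bounded, and the position error converges because $\xi+h/k_2$ is bounded. The argument gives no rate of convergence, and it relies on $v_c$ being constant. Whether the identity \eqref{eq:key} also helps to obtain rates, or to handle accelerating leaders, is left for further study.

\end{document}
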